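# Sharp Rates for Transformers Learning Sequence-to-Sequence Functions with Infinite Dimensional Input

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers learn shift-equivariant maps between infinite sequences at a dimension-free rate when the target has mixed or anisotropic smoothness. Takakura and Suzuki (2023) state the bound $n^{-\rho}(\log n)^C$, where $C>6$ and $\rho$ is determined by the smoothness. We determine the exact rate. For uniform inputs and a fixed number of outputs, least squares over two-block Transformers attains the minimax risk up to a constant factor. For mixed smoothness with one roughest coordinate, this risk is $n^{-\rho}$. For anisotropic smoothness growing like $j^\alpha$, it contains a further factor $\exp((c+o(1))(\log n)^{1/\alpha})$ with an explicit $c$ of either sign. Thus the earlier anisotropic bound is too large by more than any power of $\log n$ for some parameters, and fails for others. We also treat arbitrary input distributions, input-dependent smoothness and long outputs, and we double the approximation exponent.

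## 1 Introduction

A Transformer (Vaswani et al., 2017) applies the same parameters at every position, so one finite model can act on sequences of any length. It is natural to ask how much data such a model needs when the input has infinitely many coordinates.

In finite dimension, ReLU networks are minimax optimal up to logarithmic factors for many smoothness classes (Schmidt-Hieber, 2020; Suzuki and Nitanda, 2021). Okumoto and Suzuki (2022) studied convolutional networks on infinite dimensional classes with mixed and anisotropic smoothness. Takakura and Suzuki (2023), cited below as [TS], extended this theory to Transformers and sequence-valued outputs. Their main theorem bounds the risk of least squares by

$$n^{-\rho}(\log n)^{2/\alpha+2+\max\{4/\alpha,4\}},\qquad \rho=\frac{2a^\dagger}{2a^\dagger+1},\tag{1}$$

where $a^\dagger$ is an effective smoothness and $\alpha$ measures how fast the smoothness grows across coordinates. They also allow the important tokens to depend on the input, within a window of radius $V$. This costs about $(\log n)^{1/\alpha}$ blocks and a further factor $(\log n)^{3/\alpha}(\log V)^3$.

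Three questions remain. First, the optimality of (1) is argued by comparison with finite dimension. In infinite dimension the number of relevant coordinates grows with $n$, and a constant factor per coordinate can outweigh every power of $\log n$. Second, it is not known whether the logarithms, the growing number of blocks and the dependence on $V$ are needed. Finally, (1) does not improve when more outputs of each sequence are observed.

We address these questions with the architecture and estimator of [TS]. Our contributions are the following. Explicit rates for mixed smoothness assume, as [TS] do, that one coordinate is strictly the roughest.

- **Exact minimax optimality.** For uniform inputs and a fixed number of outputs, two-block Transformers attain the minimax risk up to a constant, for both types of smoothness (Theorems 5.1 and 5.2). For mixed smoothness the rate is $n^{-\rho}$. We obtain $(\log n/n)^{\rho}$ for every shift-invariant input distribution.
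- **The anisotropic rate.** We compute the correction to $n^{-\rho}$ (Theorem 5.3). In the Hilbert space case, smoothness $j^2$ gives a rate faster than (1) by a factor $\exp(c\sqrt{\log n})$, for every input distribution. For smoothness $j^4$, no estimator attains (1).
- **Input-dependent smoothness.** Three blocks suffice, and the risk bound does not depend on $V$ as long as $V\le 2^n$ (Theorems 4.5 and 5.1).
- **Approximation.** With $N$ parameters the error is $N^{-2a^\dagger+\varepsilon}$, in place of $N^{-a^\dagger}$ (Theorem 4.3).
- **Long outputs.** Under additional locality conditions, $m$ outputs per sequence give the rate $(nm)^{-\rho+o(1)}$ (Theorem 5.4).

### 1.1 Other Related Works

Nishikawa and Suzuki (2025) showed that state space models match the rate of [TS] for input-dependent smoothness, and Kim et al. (2024) studied in-context learning of these classes. Nishimura and Suzuki (2024) proved lower bounds for mixed smooth maps with decaying outputs and matched them with convolutional networks. These works identify polynomial exponents. The closest precedent for Theorem 5.3 is Ingster and Stepanova (2011), who studied anisotropic Sobolev classes in white noise, including infinitely many variables. Our correction term concerns the dyadic classes of [TS] and depends on their summation index $\theta$.

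In finite dimension, Lai and Sun (2026) showed that Transformers are minimax optimal for Hölder targets up to logarithms. Yang and Fan (2026) obtained the doubled approximation exponent for ReLU networks on anisotropic and mixed smooth classes, with estimation rates up to logarithms. Ou and Bölcskei (2026) removed the logarithms for ReLU networks and Lipschitz targets. We follow their principle of matching the entropy of the model to that of the target class.

We use bit extraction (Bartlett et al., 1998; Yarotsky, 2018) in the form for sequences with bounded increments (Shen et al., 2022). Variable-length coding of coefficients appears in Siegel (2023). Token positions serve as a workspace in Havrilla and Liao (2024) and Shi and Liao (2026). The new step here is that one shared decoder produces a different binary digit of a Fourier series at each position, and one attention layer sums the series for all outputs at once.

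### 1.2 Notations

We write $\log$ for the base-two logarithm, $x_+=\max\{x,0\}$, $[k]=\{1,\dots,k\}$ and $[l:r]=\{l,\dots,r\}$. The shift is $(\Sigma_jX)_i=x_{i+j}$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on the parameters in the assumptions and on $\varepsilon$. They do not depend on $n,l,r,V$ or the target. All statements are for sufficiently large $n$, or sufficiently large $nm$ where that is the sample size.

## 2 Problem Settings

### 2.1 Non-parametric Regression Problems

Let $P_X$ be a shift-invariant law on sequences $X=(x_j)_{j\in\mathbb Z}$ with $x_j\in[0,1]^d$. We observe $n$ independent pairs

$$X^{(i)}\sim P_X,\qquad Y^{(i)}_j=F^\circ_j(X^{(i)})+\xi^{(i)}_j\quad(j\in[l:r]).$$

The noise variables are independent $N(0,\sigma^2)$ and independent of the inputs. With $m=r-l+1$, the risk is

$$R_{l,r}(\hat F,F^\circ)=\frac1m\sum_{j=l}^r\mathbb E\|\hat F_j-F^\circ_j\|_{2,P_X}^2 .$$

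An empirical risk minimizer (ERM) minimizes $\sum_{i,j}(F_j(X^{(i)})-Y^{(i)}_j)^2$ over a given class.

We call $P_X$ *uniform* if all coordinates are independent and uniform. We call it *regular* if, for some $\Lambda_0\ge1$, any $k$ coordinates have a joint density with values in $[\Lambda_0^{-k},\Lambda_0^k]$. Stationary Markov chains whose transition densities are bounded above and away from zero are regular.

### 2.2 Transformer Architecture

Let $\Psi(L,W,S,B)$ be the class of ReLU networks (FNNs) of depth $L$ and width $W$, with at most $S$ nonzero parameters, each bounded by $B$. An attention layer with window $U$, dimension $D$ and $H$ heads is

$$\mathsf g(X)_i=x_i+\sum_{h=1}^H\frac{\sum_{|j-i|\le U}e^{\langle \mathsf K_hx_j,\mathsf Q_hx_i\rangle}\,\mathsf V_hx_j}{\sum_{|j-i|\le U}e^{\langle \mathsf K_hx_j,\mathsf Q_hx_i\rangle}} .$$

The class $\mathcal T(M,U,D,H,L,W,S,B)$ consists of the maps

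$$X\mapsto\mathsf f_M\circ\mathsf g_M\circ\dots\circ\mathsf f_1\circ\mathsf g_1(EX+P).$$

Here $\mathsf f_k\in\Psi(L,W,S,B)$ acts position-wise, $\mathsf g_k$ has window $U_k$, all matrix entries are bounded by $B$, and $P=(p_i)$ is a fixed positional encoding. We call $M$ the number of blocks. Clipping the outputs to $[-R,R]$ gives the class $\mathcal T_R$.

## 3 Function Spaces

### 3.1 Anisotropic and Mixed Smoothness

Consider a cube $[0,1]^{\mathcal I}$ with $\mathcal I$ countable. For finitely supported $\nu\in\mathbb Z^{\mathcal I}$, the functions

$$\varphi_\nu(z)=\sqrt2\cos(2\pi\langle\nu,z\rangle-\pi/4)$$

form an orthonormal basis for the uniform measure. For finitely supported $s\in\mathbb N_0^{\mathcal I}$, put $|s|=\sum_\iota s_\iota$ and

$$\Delta_s=\{\nu:\lfloor2^{s_\iota-1}\rfloor\le|\nu_\iota|<2^{s_\iota}\text{ for all }\iota\},\qquad N_s=|\Delta_s|=2^{|s|}.$$

The frequency block $\delta_s(f)$ is the projection of $f$ onto the span of $\{\varphi_\nu:\nu\in\Delta_s\}$. This is the same space that [TS] describe with products of sines and cosines.

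Given positive numbers $(a_\iota)$ with increasing rearrangement $\bar a_1\le\bar a_2\le\cdots$, the two types of smoothness are:

- mixed: $\gamma(s)=\sum_\iota a_\iota s_\iota$ and $a^\dagger=\bar a_1$;
- anisotropic: $\gamma(s)=\max_\iota a_\iota s_\iota$ and $a^\dagger=(\sum_j\bar a_j^{-1})^{-1}$.

We assume $a^\dagger>0$, since (1) is otherwise vacuous. For $1\le\theta<\infty$ let

$$\mathcal B=\Big\{(b_s):b_s\ge0,\ \sum_s(2^{\gamma(s)}b_s)^\theta\le1\Big\}.$$

**Definition 3.1.** Let $\mathcal I=[d]\times\mathbb Z$ and $2\le p\le\infty$. We write $f\in U(\mathcal F^\gamma_{p,\theta})$ if $(\|\delta_s(f)\|_{p,P_X})_s\in\mathcal B$.

### 3.2 Piecewise Anisotropic and Mixed Smoothness

Let $\mu$ be a shift-equivariant *importance function*, which assigns a score $\mu_j(X)$ to each position. Let $\Pi(X)$ list $x_{-V},\dots,x_V$ in decreasing order of score. We call $\mu$ *well-separated* if, on the support of $P_X$, the $k$-th and $(k+1)$-th largest of these scores differ by at least $c_\mu k^{-\beta}$, for constants $c_\mu,\beta>0$.

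**Definition 3.2.** Let $\mathcal I=[d]\times\mathbb N$, and let $f$ depend on the first $2V+1$ columns. We write $f\circ\Pi\in U(\mathcal P^\gamma_{p,\theta})$ if $(\|\delta_s(f)\circ\Pi\|_{p,P_X})_s\in\mathcal B$.

To treat both classes together, let $Z$ be the identity in Definition 3.1 and let $Z=\Pi$ in Definition 3.2. Since $P_X$ may be singular, we state two conventions that are implicit in Appendix D of [TS]. The expansion $f\circ Z=\sum_s\delta_s(f)\circ Z$ holds in $L^2(P_X)$, and a bound $|f|\le R$ refers to the whole cube.

## 4 Approximation Error Analysis

We first replace the target by a trigonometric polynomial with a short binary description. We then realize that polynomial in a class of Transformers whose entropy has the same order as the description length.

Let $\mathbb S_n=\{s:\gamma(s)\le\log n\}$, and fix a sufficiently large constant $C_0$.

**Definition 4.1.** A *coded polynomial* at scale $n$ is a function

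$$g=\sum_{s\in A}\eta_s\sum_{\nu\in\Delta_s}c_\nu\varphi_\nu,\qquad A\subset\mathbb S_n,\quad 0<\eta_s\le1,\quad c_\nu\in\mathbb Z,\quad|c_\nu|\le n^{C_0}.$$

Its length is $\operatorname{len}(g)=\sum_{s\in A}\sum_{\nu\in\Delta_s}\log(2+|c_\nu|)$.

### 4.1 Mixed and Anisotropic Smoothness

The next assumption is that of [TS], without their condition $\bar a_1<\bar a_2$.

**Assumption 4.2.** $F^\circ$ is shift-equivariant, $F_0^\circ=f\in U(\mathcal F^\gamma_{p,\theta})$ and $|f|\le R$. Moreover, $\bar a_j\ge j^\alpha$ for some $\alpha>0$, and $a_{ij}\gtrsim\log(|j|+1)$.

**Theorem 4.3.** Suppose Assumption 4.2 holds, and fix $\varepsilon\in(0,1)$.

(a) For integers $1\le K\le n$ and $(\log n)^{2+1/\alpha}\le L_0\le n$, there is a class $\mathcal T$ with $M=2$ and

$$\begin{gathered}L\asymp L_0,\qquad W=S\asymp\frac{K}{L_0\log n}+L_0n^\varepsilon,\qquad D\asymp n^{\varepsilon/4},\qquad H=(\log n)^{O(1)},\\ B=n^{O(1)},\qquad U_1=n^{O(1)},\qquad U_M=2K,\\ p_i=\big(0,\dots,0,\cos i\phi,\ \sin i\phi,\ i\bmod(4K+1)\big),\qquad\phi=2\pi/(2U_1+1),\end{gathered}\tag{2}$$

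with the following property. For every coded polynomial $g$ of length at most $K$, some $F\in\mathcal T$ satisfies $|F_i-g\circ Z\circ\Sigma_i|\le1/n$ almost surely, for all $i$.

(b) For large $N$, some two-block Transformer with at most $N$ nonzero parameters, bounded by $N^{O(1)}$, satisfies

$$\sup_i\|F_i-F^\circ_i\|_{2,P_X}\lesssim N^{-2a^\dagger+\varepsilon}.$$

The proof is in Appendix C. Each position uses the shared FNN to decode one binary digit of one coefficient, together with its frequency. The last attention window contains every digit exactly once, and the heads add up their contributions. Parameter sharing is essential, because the decoder runs $4K+1$ times per output but is paid for once.

The exponent in (b) is optimal. Suppose classes with $M=O(1)$, $L,S,HD^2\le N$ and $W,B=N^{O(1)}$ achieved error $N^{-c}$ for uniform inputs and $p<\infty$. Lemmas A.3 and A.5 would give risk $n^{-c/(c+1)+o(1)}$, so Theorems 5.2 and 5.3 force $c\le2a^\dagger$.

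### 4.2 Piecewise Smoothness

**Assumption 4.4.** $F^\circ$ is shift-equivariant, $F_0^\circ=f\circ\Pi\in U(\mathcal P^\gamma_{p,\theta})$ and $|f|\le R$. Moreover, $\bar a_j\ge j^\alpha$ and $a_{ij}\gtrsim j^\alpha$. The importance function is well-separated and satisfies Assumption 4.2 with $p=\infty$, $R=1$ and its own smoothness parameter.

**Theorem 4.5.** Under Assumption 4.4, both parts of Theorem 4.3 hold with $M=3$ and $U_2=V$, after multiplying the parameter bound by $\log(2V+1)$.

The proof is in Appendix D. The construction in [TS] retrieves one important token per block. Ours retrieves them all in one layer. Each head returns the best token below a fixed threshold, and the next FNN puts the results in order.

## 5 Estimation Error Analysis

For $x>0$ define

$$\mathcal E(x)=\sup_{b\in\mathcal B}\sum_s\min\Big\{b_s^2,\frac{N_s}x\Big\},$$

$$\mathcal E^*(x)=\sup_{b\in\mathcal B}\inf_{A\text{ finite}}\Big[\sum_{s\in A}\min\Big\{b_s\sqrt{\frac{N_s}x},\frac{N_s}x\Big\}+\Big(\sum_{s\notin A}b_s\Big)^2\Big].$$

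The first quantity is a blockwise version of the ideal risk of Donoho and Johnstone (1994). The second replaces it when the frequency blocks are not orthogonal under $P_X$. Clearly $\mathcal E\le\mathcal E^*$. Theorem 5.3 evaluates both.

**Theorem 5.1.** Define $\epsilon_n^2$ in any one of the following cases.

(a) $P_X$ is arbitrary, and Assumption 4.2 holds, or Assumption 4.4 holds with $V\le2^n$. Put $\epsilon_n^2=\mathcal E^*(n/\log n)$.

(b) $P_X$ is uniform and Assumption 4.2 holds. Put $\epsilon_n^2=\mathcal E(n)$.

(c) $P_X$ is regular, and Assumption 4.2 holds with mixed smoothness and $\bar a_1<\bar a_2$. Put $\epsilon_n^2=n^{-\rho}$.

Take the class of Theorem 4.3 or 4.5 with $\varepsilon=(1-\rho)/2$, $L_0=\lceil(\log n)^{2+1/\alpha}\rceil$ and $K=\lceil Cn\epsilon_n^2\rceil$, where $C$ is a large constant. Then every ERM over $\mathcal T_R$ satisfies, for all $l\le r$,

$$R_{l,r}(\hat F,F^\circ)\lesssim\epsilon_n^2 .$$

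The proof is in Appendix E. The following lower bound, proved in Appendix F, shows that case (b) is optimal up to a constant for every fixed $m$.

**Theorem 5.2.** Let $P_X$ be uniform and $p<\infty$. Every estimator satisfies

$$\sup_{F^\circ}R_{l,r}(\hat F,F^\circ)\gtrsim\mathcal E(nm),$$

where the supremum is over the targets in Assumption 4.2.

To make the rates explicit, let $\zeta$ be the Riemann zeta function. For $w\ge0$ put

$$\ell_k(w)=w\log\sum_{i=0}^k2^{-\rho i/w},\qquad\kappa(w)=\rho\,\zeta(1/\alpha)+\sum_{k\ge1}\frac{\ell_k(w)-\ell_{k-1}(w)}{k^{1/\alpha}},$$

with $\ell_k(0)=0$.

**Theorem 5.3.** Let $\bar a_j\ge j^\alpha$. As $x\to\infty$, the following hold.

(a) Both $\mathcal E(x)$ and $\mathcal E^*(x)$ equal $x^{-\rho+o(1)}$.

(b) For mixed smoothness with $\bar a_1<\bar a_2$, $\mathcal E(x)\asymp\mathcal E^*(x)\asymp x^{-\rho}$.

(c) For anisotropic smoothness with $\alpha>1$ and $\bar a_j/j^\alpha\to c\in[1,\infty)$, put

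$$q=\frac2{2a^\dagger+1},\qquad w=\Big(1-\frac q\theta\Big)_+,\qquad w^*=\max\{1,q\}-\frac q\theta,\qquad Y=\Big(\frac{\rho\log x}{2c}\Big)^{1/\alpha}.$$

Then

$$\mathcal E(x)=x^{-\rho}\,2^{(\kappa(w)+o(1))Y},\qquad\mathcal E^*(x)\le x^{-\rho}\,2^{(\kappa(w^*)+o(1))Y}.$$

We have $w^*=w$ if $a^\dagger\ge1/2$ or $\theta=1$. Moreover, $\kappa(w)<0$ if $\theta\le2$ and $\alpha\le3$, and $\kappa(w)>0$ if $\theta\ge2$ and $\alpha\ge4$.

The proof, in Appendix G, uses only Lemmas A.1 and A.2. For mixed smoothness, under the assumptions of [TS], we obtain the risk $(\log n/n)^\rho$ for both the fixed and the piecewise class. For the fixed class, the logarithm disappears when $P_X$ is regular.

For anisotropic smoothness, take $p=\theta=2$. If $\bar a_j=j^2$, then $a^\dagger=6/\pi^2>1/2$ and $\kappa(w)\approx-0.62\rho$. Transformers therefore achieve $n^{-\rho}\exp(-c'\sqrt{\log n})$ with $c'>0$, for every $P_X$.

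If instead $\bar a_j=j^4$, then $\kappa(w)\approx0.097\rho$. By Theorem 5.2, no estimator attains $n^{-\rho}(\log n)^{O(1)}$ uniformly over the class. Hence the anisotropic case of Theorem 5.4 in [TS] needs correction, although its exponent $\rho$ is right. The step at fault is the estimate $\sum_{\gamma(s)<T}N_s\lesssim2^{T/a^\dagger}$ in the proof of their Theorem D.3. It neglects a bounded factor in each of about $T^{1/\alpha}$ coordinates.

Finally, when dependence is local, the outputs of one sequence count as separate samples.

**Theorem 5.4.** Suppose Assumption 4.2 holds with $a_{ij}\gtrsim|j|^{c}$ for some $c>0$. Suppose also that $(x_j)_{j\le0}$ and $(x_j)_{j>\tau}$ are independent for a fixed integer $\tau\ge0$. Then an ERM over a suitable class $\mathcal T_R$ with $M=1$ satisfies

$$R_{l,r}(\hat F,F^\circ)\lesssim\mathcal E^*(nm)(\log nm)^{O(1)}.$$

The proof is in Appendix H. The result applies even to one long sequence, and its exponent matches Theorem 5.2.

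## 6 Conclusion

Under uniform inputs, we have determined the minimax risk for mixed and anisotropic smooth sequence maps with a fixed number of outputs, and shown that two Transformer blocks attain it. The construction also gives better bounds for general inputs and for input-dependent smoothness.

Some gaps remain. For arbitrary $P_X$ we replace $n$ by $n/\log n$. In the anisotropic case with $a^\dagger<1/2$ and $\theta>1$, we do not know whether $\kappa(w^*)$ is sharp. Our lower bound does not cover $p=\infty$ or the piecewise class. Our networks use weights of high precision, and we do not address optimization.

## A Auxiliary Lemmas

In counting arguments we order the coordinates so that $s_j$ has smoothness $\bar a_j\ge j^\alpha$.

**Lemma A.1.** We have $|s|\le\gamma(s)/a^\dagger$. Uniformly in $b\in\mathcal B$,

$$\#\{s:\gamma(s)\le T\}=2^{o(T)},\qquad\sum_{\gamma(s)\le T}N_s\le2^{T/a^\dagger+o(T)},\qquad\sum_{\gamma(s)>T}b_s\le2^{-T+o(T)}.$$

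*Proof.* The first claim follows from the definitions. Since $b_s\le2^{-\gamma(s)}$, the others follow once we show that $\sum_s2^{-t\gamma(s)}<\infty$ for all $t>0$.

For mixed smoothness this sum equals $\prod_j(1-2^{-t\bar a_j})^{-1}<\infty$. For anisotropic smoothness, $\#\{\gamma\le T\}\le\prod_j(1+T/\bar a_j)$. Dominated convergence gives $T^{-1}\sum_j\ln(1+T/\bar a_j)\to0$, which implies the summability. ∎

The next lemma is a form of the counting argument of Okumoto and Suzuki (2022).

**Lemma A.2.** Consider mixed smoothness with $\bar a_1<\bar a_2$. For $k\ge0$ put

$$e(s)=\sum_{j\ge2}\frac{\bar a_j-\bar a_1}{2\bar a_1}s_j,\qquad u(s)=k-|s|-e(s).$$

Then $N_s=2^{k-u-e}$, $\gamma(s)=\bar a_1(k-u+e)$ and $|\operatorname{supp}s|\lesssim1+e$. For each $t>0$, the sum $\sum_s2^{-t(|u|+e)}$ is bounded uniformly in $k$.

*Proof.* The first three claims are immediate. For fixed $s_2,s_3,\dots$, the values of $u$ form a progression of step one, so the sum of $2^{-t|u|}$ over $s_1$ is bounded. The remaining sum is $\prod_{j\ge2}(1-2^{-t(\bar a_j-\bar a_1)/(2\bar a_1)})^{-1}<\infty$. ∎

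**Lemma A.3 (known results).**

(a) ([TS], Lemma C.1.) If one of $k$ scores exceeds all others by at least $\Delta$, their softmax is within $2ke^{-\Delta}$ of the corresponding unit vector in $\ell^1$.

(b) (Elbrächter et al., 2021, Theorem III.8.) For $X\ge2$ and $\delta\in(0,1/2)$, the cosine is approximated within $\delta$ on $[-X,X]$ by an FNN with bounded width, bounded weights and depth $O(\log^2(1/\delta)+\log X)$.

(c) ([TS], Theorem 5.3.) If $B\ge\max\{1,\|P\|_\infty\}$, the sup-norm covering number satisfies

$$\log\mathcal N(\mathcal T,\delta)\lesssim M^3L(S+HD^2)\log(DHLWB/\delta).$$

Two elementary constructions are used throughout. First, the identity $x=x_+-(-x)_+$ carries a value across a layer with $O(1)$ weights.

Second, let $h$ be a function on $[0:X]$ with $|h|\le X$ that is constant on each of $k$ consecutive intervals. A linear combination of a constant and the ramps $2(y-j+\frac12)_+-2(y-j)_+$ outputs $h(j)$ for every input $y\in[j,j+\frac12]$. It uses $O(k)$ weights of size $O(X)$. We call it a *table* of size $k$.

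**Lemma A.4.** Let $y_0=0,y_1,\dots,y_{N-1}$ be integers with $|y_{j+1}-y_j|\le2$. For integers $L,w\ge1$, some FNN computes $j\mapsto y_j$ exactly. It has depth $O(L)$ and $O(N/(Lw)+Lw5^w)$ nonzero weights of size $(NL5^w)^{O(1)}$.

*Proof.* Cut the increments into segments of length $Lw$, padding with zeros, and cut each segment into $L$ groups of $w$. Encode group $t$ of segment $i$ by an integer $d_{it}\in[0:Q-1]$, where $Q=5^w$. Put $\xi_i=\sum_{t=1}^Ld_{it}(2Q)^{-t}$.

Write $j=Lwi+k$ with $0\le k<Lw$. Tables of size $\lceil N/(Lw)\rceil$ compute $k$, $y=y_{Lwi}$ and $\xi=\xi_i$. Now repeat the following $L$ times.

1. Compute $d'=\lfloor2Q\xi\rfloor$ and replace $\xi$ by $2Q\xi-d'$.
2. Compute $k'=\min\{k,w\}$ and replace $k$ by $k-k'$.
3. Add to $y$ the first $k'$ increments encoded by $d'$.

The fractional part of $2Q\xi$ is at most $(Q-1)/(2Q-1)<1/2$, so step 1 is a table of size $Q$. Step 3 is a table of size $(w+1)Q$ applied to $(w+1)d'+k'$. At the end $y=y_j$. ∎

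The following oracle inequality is standard. Dependence is handled by Hölder's inequality, as in Janson (2004).

**Lemma A.5.** Let $F^\circ$ and all maps in $\mathcal G$ be bounded by $R$. Suppose $[l:r]$ is partitioned into $\chi$ sets such that, for all $F,F'\in\mathcal G$, the variables $F_j(X)-F'_j(X)$ are independent as $j$ ranges over any one set. Then, for any $F^*\in\mathcal G$, an ERM satisfies

$$R_{l,r}(\hat F,F^\circ)\lesssim R_{l,r}(F^*,F^\circ)+\frac{(\sigma^2+\chi R^2)\log\mathcal N(\mathcal G,\delta)}{nm}+(R+\sigma)\delta .$$

The choice $\chi=m$ is always allowed.

*Proof.* Let $\langle\cdot,\cdot\rangle_e$ be the inner product averaged over the $nm$ observations. For fixed $G$, put $\|G\|^2=\mathbb E\|G\|_e^2$ and

$$\Gamma_1(G)=8\langle\xi,G\rangle_e-\|G\|_e^2,\qquad\Gamma_2(G)=\tfrac12\|G\|^2-\|G\|_e^2 .$$

Let $\hat G=\hat F-F^*$. Minimality gives $\|\hat F-F^\circ\|_e^2\le\|F^*-F^\circ\|_e^2+2\langle\xi,\hat G\rangle_e$. Hence $\|\hat G\|_e^2\le4\|F^*-F^\circ\|_e^2+4\langle\xi,\hat G\rangle_e$, and therefore

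$$\tfrac12\|\hat G\|^2\le8\|F^*-F^\circ\|_e^2+\Gamma_1(\hat G)+\Gamma_2(\hat G).$$

Fix $G\in\mathcal G-F^*$. The Gaussian moment formula gives $\mathbb E\exp(nm\Gamma_1(G)/(32\sigma^2))=1$. A random variable $u\in[0,1]$ satisfies $\mathbb Ee^{\mathbb Eu/2-u}\le1$, because $e^{-u}\le1-u/2$. Apply this to $u=G_j(X^{(i)})^2/(4R^2)$. Independence within each set and Hölder's inequality across the sets give $\mathbb E\exp(nm\Gamma_2(G)/(4R^2\chi))\le1$.

By Jensen's inequality, the expected maxima of $\Gamma_1$ and $\Gamma_2$ over a $\delta$-net sum to at most $(32\sigma^2+4R^2\chi)\ln\mathcal N/(nm)$. Moving $\hat G$ to the net costs $O((R+\sigma)\delta)$ in expectation. The triangle inequality finishes the proof. ∎

## B Approximation by Coded Polynomials

**Lemma B.1.** In each case of Theorem 5.1, and with no restriction on $V$, there is a coded polynomial $g$ with

$$\|(f-g)\circ Z\|_{2,P_X}^2+\operatorname{len}(g)/n\lesssim\epsilon_n^2.$$

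*Proof.* Put $b_s=\|\delta_s(f)\circ Z\|_{2,P_X}$. Since $p\ge2$, we have $b\in\mathcal B$. By Theorem 5.3(a), terms of order $1/n$ are negligible. All rounding below is toward zero.

**Case (a).** Let $x=n/\log n$. Choose $A_0$ within $1/n$ of the infimum in $\mathcal E^*(x)$ for this $b$. Let $A_1=\{s\in A_0\cap\mathbb S_n:b_s\ge1/n\}$. By Lemma A.1,

$$\sum_{s\notin A_1}b_s\le\sum_{s\notin A_0}b_s+n^{-1+o(1)}.$$

We use Maurey's sampling argument (Pisier, 1981). Include each $s\in A_1$ in $A$ independently with probability $\pi_s=\min\{1,b_s\sqrt{x/N_s}\}$, and put $g_0=\sum_{s\in A}\delta_s(f)/\pi_s$. Independence makes the cross terms vanish in expectation, so

$$\mathbb E\Big\|\Big(g_0-\sum_{A_1}\delta_s(f)\Big)\circ Z\Big\|_{2,P_X}^2=\sum_{A_1}\Big(\frac1{\pi_s}-1\Big)b_s^2,\qquad\mathbb E\sum_A\frac{N_s}x=\sum_{A_1}\frac{\pi_sN_s}x .$$

Each right side is at most $\sum_{A_1}\min\{b_s\sqrt{N_s/x},N_s/x\}$. Thus some outcome satisfies

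$$\|(f-g_0)\circ Z\|_{2,P_X}^2+\sum_AN_s/x\lesssim\mathcal E^*(x).$$

The coefficients of $g_0$ are at most $R/\pi_s=n^{O(1)}$. Round them to multiples of $\eta_s=n^{-1-1/a^\dagger}$. By Lemma A.1, this changes $g_0$ by at most $n^{-1+o(1)}$ uniformly. The resulting length is $O(\log n)\sum_AN_s\lesssim n\mathcal E^*(x)$.

**Case (b).** Let $A=\{s:b_s^2\ge N_s/n\}\subset\mathbb S_n$, and round the coefficients in these blocks to multiples of $n^{-1/2}$. By orthogonality, the squared error is at most $\sum_s\min\{b_s^2,N_s/n\}\le\mathcal E(n)$.

Put $\Phi(x)=x\mathcal E(x)$, which is nondecreasing. Jensen's inequality gives

$$\operatorname{len}(g)\le\sum_AN_s\log\big(2+b_s\sqrt{n/N_s}\big)\lesssim\sum_{k\ge0}\sum_sN_s\mathbf 1\{2^{-k}nb_s^2\ge N_s\}\le\sum_{k\ge0}\Phi(2^{-k}n).$$

Increasing $s_1$ by one doubles $N_s$ and increases $\gamma(s)$ by at most $\bar a_1$. Shifting an element of $\mathcal B$ in this direction and multiplying it by $2^{-\bar a_1}$ therefore gives another element of $\mathcal B$. It follows that

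$$\Phi(2^{2\bar a_1+1}x)\ge2\Phi(x)\quad\text{for all }x>0 .$$

Hence $\sum_k\Phi(2^{-k}n)\lesssim\Phi(n)=n\mathcal E(n)$.

**Case (c).** Use Lemma A.2 with $2^k=n^{1-\rho}$, and let $A=\{s:u(s)\ge0\}$. On $A$ we have $u,e\le k$ and $\gamma\le2\bar a_1k\le\log n$, so $A\subset\mathbb S_n$. The omitted blocks have total norm $\lesssim2^{-\bar a_1k}$.

On block $s$, the uniform and $P_X$ norms differ by a factor of at most $\Lambda_s=\Lambda_0^{|\operatorname{supp}s|/2}$. Round with step

$$\eta_s=N_s^{-1/2}\Lambda_s^{-1}2^{-\gamma(s)-2\bar a_1u(s)}.$$

The total rounding error in $L^2(P_X)$ is at most $\sum_A2^{-\bar a_1(k+u+e)}\lesssim2^{-\bar a_1k}=n^{-\rho/2}$. The root mean square of the integers in block $s$ is at most $\Lambda_s^22^{2\bar a_1u}$. Thus the integers are $n^{O(1)}$, and

$$\operatorname{len}(g)\lesssim\sum_A2^{k-u-e}(1+u+e)\lesssim2^k=n\epsilon_n^2 .\qquad∎$$

## C Proof of Theorem 4.3

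Call a coordinate *active* if its smoothness is at most $\log n$. Coded polynomials involve only active coordinates, and there are at most $(\log n)^{1/\alpha}$ of them.

**Step 1: feature extraction.** This step follows [TS]. The active coordinates $(i_h,j_h)$ satisfy $|j_h|\le U_1$ for some $U_1=n^{O(1)}$. For a query at position $i$, head $h$ gives position $j$ the value $X_{i_h,j}$ and the score $\lambda\cos((i+j_h-j)\phi)$. This score is bilinear in $p_i$ and $p_j$. Position $i+j_h$ wins by at least $\lambda(1-\cos\phi)$.

By Lemma A.3(a), any accuracy $\delta=n^{-O(1)}$ is reached with $\lambda=n^{O(1)}$. The heads write to unused coordinates. Thus position $i$ holds the exact counter $i\bmod(4K+1)$ and a vector within $\delta$ of $z_i$, the active part of $Z(\Sigma_iX)$. Steps 2–5 use nothing else.

**Step 2: a tape of digits.** Number the blocks in $A$ by $k=1,\dots,|A|$. For $t\ge1$, the integers with $2^{t-1}\le|\nu|<2^t$ are exactly

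$$-2^t+1+u+u'(3\cdot2^{t-1}-1),\qquad 0\le u<2^{t-1},\quad u'\in\{0,1\}.$$

We can therefore index $\Delta_s$ by offsets $o\in[0:N_s-1]$ so that $\nu$ is an affine function of the binary digits of $o$. List the frequencies block by block in this order, with addresses $v=1,2,\dots$.

For the frequency $\nu$ at address $v$, write $c_\nu=\sum_{t<t_\nu}e_t2^t$, where $e_t\in\{0,\pm1\}$ and $t_\nu=\lceil\log(2+|c_\nu|)\rceil$. Write down the cells $(v,t,e_t)$ for $t=0,\dots,t_\nu-1$, followed by $(v,t,0)$ for $t=t_\nu-1,\dots,0$. Altogether this gives at most $4K$ cells.

Prepend $(0,0,0)$, and repeat the last cell until there are $4K+1$ cells $(v_j,t_j,e_j)$, $j\in[0:4K]$. Each of the three coordinate sequences has increments in $[-2,2]$. If $\nu_j$ and $s(j)$ are the frequency and block at address $v_j$, then

$$g=\sum_{j=1}^{4K}\lambda_j\varphi_{\nu_j},\qquad\lambda_j=e_j2^{t_j}\eta_{s(j)},\qquad\lambda_0=0,\qquad\lambda_{\max}:=\max_j|\lambda_j|\le n^{O(1)}.$$

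**Step 3: keys and values.** Let $w=\lfloor(\varepsilon/10)\log n\rfloor$. By Lemma A.4, an FNN of depth $O(L_0)$ with $O(K/(L_0\log n)+L_0n^\varepsilon)$ weights maps the counter $j$ to $(v_j,t_j,e_j)$. Tables of size $O(|A|\log n)$ then give the block number $k$, the offset $o$, the value $\lambda_j$ and the indicator $\mathbf 1\{j=0\}$. We set $k=o=0$ for $j=0$.

Since $N_s\le n^{1/a^\dagger}$, the offset has at most $J=\lceil20/(\varepsilon a^\dagger)\rceil$ digits $o_1,\dots,o_J$ in base $2^w$. Note that $J$ is a constant. We extract these digits from the top by $J$ tables of size $2^w$. For each $\ell\in[J]$, we compute the one-hot vector $u_{j,\ell}\in\mathbb R^{|A|2^w}$ of the pair $(k,o_\ell)$, using one table of size three per entry. For $j=0$ these vectors vanish. All these computations are exact, and $|A|2^w\le n^{\varepsilon/10+o(1)}$ by Lemma A.1.

**Step 4: queries.** By the affine indexing in Step 2,

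$$2\pi\langle\nu_j,z\rangle-\pi/4=\sum_{\ell=1}^J\vartheta_{\ell,k,o_\ell}(z),$$

where the $\vartheta$'s are affine functions with coefficients $n^{O(1)}$. We set $\vartheta=0$ for digit values that do not occur.

Let $\tau=n^{-O(1)}$ be chosen below. At position $i$, the FNN approximates the cosines and sines of all $J|A|2^w$ numbers $\vartheta(z_i)$ within $\tau$, and clips them to $[-1,1]$. With $\delta$ small enough, Lemma A.3(b) does this in depth $O(\log^2n)$ with $n^{\varepsilon/10+o(1)}$ weights.

Steps 3 and 4 run in parallel and form one FNN, which also outputs a constant one and a zero coordinate. Its output fits in dimension $D$. Padding the depth costs $O(DL_0)$ weights.

**Step 5: summation by attention.** Expand $\sqrt2\operatorname{Re}\prod_\ell(\cos\vartheta_\ell+\mathrm i\sin\vartheta_\ell)$. Up to $O(\tau)$, this writes $\varphi_{\nu_j}(z_i)$ as $\sqrt2$ times a signed sum of $2^{J-1}$ products $\prod_\ell y_\ell(i,j)$. Each $y_\ell(i,j)\in[-1,1]$ is the inner product of $u_{j,\ell}$ with the $\ell$-th vector of cosines or sines at position $i$. The signs and the choices between cosine and sine do not depend on $i$ or $j$. For each product,

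$$\tau^{-J}\sum_{I\subset[J]}(-1)^{J-|I|}e^{\tau\sum_{\ell\in I}y_\ell}=\prod_{\ell=1}^J\frac{e^{\tau y_\ell}-1}\tau=\prod_{\ell=1}^Jy_\ell+O(\tau).\tag{3}$$

Use one head for each product and each $I\subset[J]$. Its value is $\Lambda\lambda_j$, and its score is

$$\tau\sum_{\ell\in I}y_\ell(i,j)+\mathbf 1\{j=0\}\ln\Lambda,$$

which is bilinear in the two hidden states. A window of radius $2K$ contains each counter value exactly once. With $E_j=\exp(\tau\sum_{\ell\in I}y_\ell(i,j))\le e^J$, the head therefore outputs

$$\frac{\Lambda\sum_{j\ge1}\lambda_jE_j}{\Lambda+\sum_{j\ge1}E_j}=\sum_{j\ge1}\lambda_jE_j+O(K^2\lambda_{\max}/\Lambda).$$

Add the heads into the zero coordinate with the weights $\pm\sqrt2\,\tau^{-J}$ prescribed by the expansion and (3). The result is

$$g(z_i)+O\big(K\lambda_{\max}\tau+\tau^{-J}K^2\lambda_{\max}/\Lambda\big).$$

Choose $1/\tau$, then $\Lambda$ and $1/\delta$, as sufficiently large powers of $n$. The error is then at most $1/n$. The last FNN reads this coordinate. All sizes satisfy (2), which proves (a).

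For (b), Lemma B.1(a) and Theorem 5.3(a) give a coded polynomial with error $n^{-\rho/2+o(1)}$ and length at most $K=n^{1-\rho+o(1)}$. Apply (a) with $L_0=\lceil\sqrt K\rceil$ and a small $\varepsilon'$ in place of $\varepsilon$. The network has at most $n^{(1-\rho)/2+\varepsilon'+o(1)}$ parameters. Since $\rho/(1-\rho)=2a^\dagger$, the claim follows. ∎

## D Proof of Theorem 4.5

It suffices to replace Step 1 of Appendix C. The active coordinates lie in the first $k$ columns of $\Pi$, where $k\le2V+1$ and $k\lesssim(\log n)^{1/\alpha}$. Choose $\omega$ so that $1/\omega\ge8$ is an integer of size $(\log n)^{O(1)}$ and $20\omega\le c_\mu k^{-\beta}$.

**First block.** Truncate the expansion of $\mu_0$ at level $O(\log(1/\omega))$. By Lemma A.1 and $p=\infty$, this gives a polynomial with $(\log n)^{O(1)}$ terms that is almost surely within $\omega$ of $\mu_0$. Step 1 of Appendix C and one cosine network per term evaluate it within $1/n$.

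After rescaling and clipping, position $j$ holds $x_j$, its counter, and a number $y_j\in[0,1]$ within $\omega$ of $(1+\mu_j)/2$. By shift-invariance, this holds almost surely at all positions. If $j_1,j_2,\dots$ are the positions of a window in decreasing order of importance, then

$$y_{j_\ell}\ge y_{j_{\ell'}}+8\omega\qquad(\ell\le k,\ \ell<\ell').\tag{4}$$

For each $t\in\{0,\omega,\dots,1\}$, the FNN also computes $h_t(y_j)=y_j-(2/\omega)(y_j-t)_+$, and it outputs a constant one.

**Second attention layer.** Head $t$ has window $V$, score $\lambda h_t(y_j)$ and value $(x_j,y_j)$. Call its output $O_t\in[0,1]^{d+1}$. For $t=1$, position $j_1$ wins by at least $8\omega\lambda$.

Now suppose that $\ell<k$ and

$$y_{j_\ell}-7\omega\le t\le y_{j_\ell}-\omega.\tag{5}$$

Then $h_t\le-1$ at $j_1,\dots,j_\ell$, while $h_t(y_j)=y_j$ at all other positions. By (4), position $j_{\ell+1}$ wins by at least $8\omega\lambda$.

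Let $\delta\le\omega$ be the accuracy required in Appendix C, and take $\lambda=(8\omega)^{-1}\ln((4V+2)/\delta)$. In both cases $O_t$ is within $\delta$ of the winning value. This is the only weight that grows with $V$.

**Ordering the results.** The next FNN sets $u_1=O_1$. Given $u_\ell$, with last coordinate $\tilde y_\ell$, it computes

$$\Gamma_t=\big(2-|\tilde y_\ell-4\omega-t|/\omega\big)_+,\qquad u_{\ell+1}=\max_t\min\{\Gamma_t,O_t\},$$

where the maximum and minimum act on each coordinate.

Suppose $u_\ell$ is within $\delta$ of $(x_{j_\ell},y_{j_\ell})$. Every $t$ with $\Gamma_t>0$ satisfies (5). Some $t$ has $\Gamma_t\ge1$, because $\tilde y_\ell-4\omega\in[0,1]$ by (4). The first fact bounds $u_{\ell+1}$ from above and the second from below. Hence $u_{\ell+1}$ is within the same $\delta$ of $(x_{j_{\ell+1}},y_{j_{\ell+1}})$.

This recursion has depth $O(k\log(1/\omega))\lesssim L_0$ and polylogarithmic size. Append Steps 3 and 4 of Appendix C to the same FNN, and use Step 5 as the third block. Part (b) follows as before. ∎

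## E Proof of Theorem 5.1

Lemma B.1 gives a coded polynomial with squared error $O(\epsilon_n^2)$ and length at most $K$. By Theorem 5.3(a), $K=n^{1-\rho+o(1)}\le n$. Theorem 4.3 or 4.5 then gives $F^*\in\mathcal T_R$ with $R_{l,r}(F^*,F^\circ)\lesssim\epsilon_n^2$, since clipping cannot increase the error.

In all cases $B=n^{O(1)}$. By Lemma A.3(c) and $\varepsilon=(1-\rho)/2$,

$$\log\mathcal N(\mathcal T_R,1/n)\lesssim L_0\Big(\frac K{L_0\log n}+L_0n^\varepsilon\Big)\log n\lesssim K.$$

Lemma A.5 with $\chi=m$ bounds the risk by $O(\epsilon_n^2+K/n)=O(\epsilon_n^2)$. ∎

## F Proof of Theorem 5.2

Let $x=nm$. Take a near maximizer in $\mathcal E(x)$, replace each $b_s$ by $\min\{b_s,\sqrt{N_s/x}\}$, and discard the blocks outside $\mathbb S_x$. By Lemma A.1, we obtain $b\in\mathcal B$ with

$$b_s^2\le N_s/x,\qquad\mathcal E(x)/2\le v:=\sum_sb_s^2\le\mathcal E(x).$$

For independent uniform signs $\omega_\nu$ and a small constant $0<c_1\le\min\{1,\sigma/2\}$, put

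$$f_\omega=\sum_\nu\omega_\nu\beta_\nu\varphi_\nu,\qquad\beta_\nu=c_1b_sN_s^{-1/2}\quad(\nu\in\Delta_s).$$

**Membership in the class.** Khintchine's inequality with exponent $\max\{p,\theta\}$ gives $\mathbb E\|\delta_s(f_\omega)\|_p^\theta\le(Cc_1b_s)^\theta$. By Markov's inequality, $f_\omega\notin U(\mathcal F^\gamma_{p,\theta})$ with probability at most $(Cc_1)^\theta\le1/16$.

At any one point, Hoeffding's inequality gives $\Pr(|f_\omega|>R/2)\le2e^{-R^2/(16v)}$, where $v\le x^{-\rho+o(1)}$. The function $f_\omega$ depends on $(\log x)^{O(1)}$ coordinates and is $x^{O(1)}$-Lipschitz. A union bound over a grid of size $\exp((\log x)^{O(1)})$ shows that $\sup|f_\omega|\le R$ with probability tending to one. So the target $F^\circ_j=f_\omega\circ\Sigma_j$ satisfies Assumption 4.2 with probability at least $7/8$.

**Testing.** Given $\hat F$, let $\hat\omega_{j,\nu}$ be the sign of $\langle\hat F_j,\varphi_\nu\circ\Sigma_j\rangle$. By Bessel's inequality, the loss is at least

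$$\mathcal L=\frac1m\sum_{j,\nu}\beta_\nu^2\mathbf 1\{\hat\omega_{j,\nu}\ne\omega_\nu\},\qquad\text{and}\qquad\mathcal L\le c_1^2v .$$

Two data laws that differ in one sign have Kullback–Leibler divergence $2nm\beta_\nu^2/\sigma^2\le1/2$. By Pinsker's inequality, each sign is estimated wrongly with probability at least $1/4$. Thus $\mathbb E\mathcal L\ge c_1^2v/4$. Targets outside the class contribute at most $c_1^2v/8$. Some target in the class therefore has risk at least $c_1^2v/8$. ∎

## G Proof of Theorem 5.3

Put $T_0=(\rho/2)\log x$, so that $2^{-2T_0}=2^{T_0/a^\dagger}/x=x^{-\rho}$.

**Parts (a) and (b).** For the upper bound in (a), take $A=\{\gamma\le T_0\}$ and apply Lemma A.1. For the upper bound in (b), take $A=\{u\ge0\}$ in Lemma A.2 with $2^k=x^{1-\rho}$. Then $\sum_AN_s\lesssim2^k$ and $\sum_{s\notin A}b_s\lesssim2^{-\bar a_1k}$.

For the lower bounds, put $b_s=2^{-T_0}$ on a single block. For mixed smoothness, take $s=(\lfloor T_0/\bar a_1\rfloor,0,\dots)$, which gives $\mathcal E(x)\ge x^{-\rho}/2$. For anisotropic smoothness, take $s_j=\lfloor T_0/\bar a_j\rfloor$. Dominated convergence gives $|s|=T_0/a^\dagger-o(T_0)$, as required.

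**Part (c): a product formula.** We use the identities $\rho=1-q/2=a^\dagger q$. Let $Y_T=(T/c)^{1/\alpha}$. If $h$ is continuous off the integers and $|h(y)|\lesssim\min\{1,y\}$, then

$$\frac1{Y_T}\sum_jh(T/\bar a_j)=\int_0^\infty h(T/\bar a_{\lceil Y_Tt\rceil})\,dt\longrightarrow\int_0^\infty h(t^{-\alpha})\,dt,\tag{6}$$

by dominated convergence with majorant $O(\min\{1,t^{-\alpha}\})$.

For any $w\ge0$, let $G_w(T)$ be the $\ell^{1/w}$ (quasi-)norm of $(N_s^\rho2^{-qT})_{\gamma(s)\le T}$. The index set is a box and $qT=\rho\sum_jT/\bar a_j$, so the norm factorizes:

$$\log G_w(T)=\sum_jh_w(T/\bar a_j),\qquad h_w(y)=-\rho\{y\}+\ell_{\lfloor y\rfloor}(w).$$

Here $\{y\}$ is the fractional part. The classical formula $\zeta(z)=-z\int_0^\infty\{y\}y^{-z-1}dy$ for $0<z<1$ gives $\int_0^\infty\{t^{-\alpha}\}dt=-\zeta(1/\alpha)$. The set $\{t:t^{-\alpha}\ge k\}$ has measure $k^{-1/\alpha}$. Hence (6) yields

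$$\log G_w(T)=(\kappa(w)+o(1))Y_T.\tag{7}$$

**Upper bounds.** Fix a small $\delta>0$, and let $\mathcal M=\{s:(1-\delta)T_0<\gamma(s)\le(1+\delta)T_0\}$. Keep the blocks below $\mathcal M$ and drop those above it. By Lemma A.1, their cost is $x^{-\rho}$ times a negative power of $x$. This is negligible because $Y=o(\log x)$.

Let $Q_w$ be the $\ell^{1/w}$ norm of $(N_s^\rho2^{-q\gamma(s)})_{s\in\mathcal M}$. Splitting $\mathcal M$ into $O(T_0)$ shells of width one in $\gamma$ and using (7) gives

$$\log Q_w\le(\kappa(w)+O(\delta)+o(1))Y .$$

For $\mathcal E$, Hölder's inequality gives

$$\sum_{\mathcal M}\min\{b_s^2,N_s/x\}\le x^{-\rho}\sum_{\mathcal M}N_s^\rho b_s^q\le x^{-\rho}Q_w .$$

For $\mathcal E^*$ with $q\le1$, keep all of $\mathcal M$. The same bound applies, since $\min\{b_s\sqrt{N_s/x},N_s/x\}\le x^{-\rho}N_s^\rho b_s^q$.

For $\mathcal E^*$ with $q>1$, we have $a^\dagger<1/2$. Put $\Lambda=\sum_{\mathcal M}N_s^{a^\dagger}b_s$, and keep the blocks with $N_s\le N:=(\Lambda^2x)^{1-\rho}$. The kept blocks cost at most $\Lambda N^{1/2-a^\dagger}x^{-1/2}$. The squared sum of $b_s$ over the others is at most $\Lambda^2N^{-2a^\dagger}$. Both quantities equal $\Lambda^qx^{-\rho}$. Hölder's inequality gives $\Lambda^q\le Q_{q(1-1/\theta)}=Q_{w^*}$.

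Letting $\delta\to0$ proves both upper bounds.

**Lower bound.** Let $T$ be an integer, and first suppose $w>0$. Draw $s$ from the box $\{\gamma\le T\}$ with probability proportional to $N_s^{\rho/w}$. The variables $\lfloor T/\bar a_j\rfloor-s_j$ are independent truncated geometric variables with bounded means and variances. Only $O(Y_T)$ of them are not identically zero. Therefore $\operatorname{Var}|s|=O(Y_T)$, and (6) gives

$$\mathbb E|s|=T/a^\dagger+(c_2+o(1))Y_T$$

for a constant $c_2$. By Chebyshev's inequality, some integer $k=\mathbb E|s|+O(\sqrt{Y_T})$ has $\Pr(|s|=k)\gtrsim Y_T^{-1/2}$.

Let $J$ be the number of blocks in the box with $|s|=k$. Then $\Pr(|s|=k)^w=J^w2^{\rho k-qT}/G_w(T)$, so

$$J^{1-q/\theta}2^{\rho k-qT}=2^{(\kappa(w)+o(1))Y_T}.\tag{8}$$

In particular, $(\log J)/Y_T$ converges. If $w=0$, take instead the single block $s_j=\lfloor T/\bar a_j\rfloor$, so that $J=1$. Then (8) and the expansion of $k=|s|$ follow from (7) and (6).

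Put $b_s=b:=2^{-T}J^{-1/\theta}$ on these $J$ blocks and zero elsewhere. This sequence lies in $\mathcal B$. At $x_T=2^k/b^2$,

$$\mathcal E(x_T)\ge Jb^2=x_T^{-\rho}J^{1-q/\theta}2^{\rho k-qT}=x_T^{-\rho}2^{(\kappa(w)+o(1))Y_T}.$$

Moreover, $\log x_T=2T/\rho+(c_3+o(1))Y_T$ for a constant $c_3$, so $\log(x_T/x_{T-1})=o(Y_T)$. Given a large $x$, choose the least large $T$ with $x_T\ge x$. Then $\log(x_T/x)=o(Y)$ and $Y_T/Y\to1$. Since $\mathcal E$ is nonincreasing, the lower bound follows.

**Signs.** We have $\kappa(w)=\int_0^\infty h_w(t^{-\alpha})dt$, and $\ell_k(w)$ is the logarithm of an $\ell^{1/w}$ norm. So $\kappa(w)$ is nondecreasing in $w$, and hence in $\theta$. At $\theta=2$ we have $w=\rho$ and

$$\frac{\kappa(\rho)}\rho=\zeta(1/\alpha)+\sum_{k\ge1}v_kk^{-1/\alpha},\qquad v_k=\log\frac{2-2^{-k}}{2-2^{1-k}}.$$

The right side increases with $\alpha$, because $\zeta$ decreases on $(0,1)$. The $v_k$ are positive and sum to one, with $v_1=0.584\ldots$, $v_2=0.222\ldots$ and $v_3=0.099\ldots$.

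At $\alpha=3$, the series is at most $v_1+(1-v_1)2^{-1/3}<0.92$, while $\zeta(1/3)=-0.973\ldots$. At $\alpha=4$, the first three terms exceed $0.84$, while $\zeta(1/4)=-0.813\ldots$. This proves both sign claims. ∎

## H Proof of Theorem 5.4

Let $x=nm$, and apply Lemma B.1(a) at scale $x$. It gives a polynomial with $O(x\mathcal E^*(x/\log x))$ terms and squared error $O(\mathcal E^*(x/\log x))$.

The active coordinates now lie in a window $U_1=(\log x)^{O(1)}$. Extract them as in Step 1 of Appendix C, and evaluate each term by its own cosine network. This realizes the polynomial within $1/x$ by one block with

$$L,D,H=(\log x)^{O(1)},\qquad B=x^{O(1)},\qquad W,S\le x\,\mathcal E^*(x/\log x)(\log x)^{O(1)}.$$

For every network in this class, output $j$ depends only on $x_{j-U_1},\dots,x_{j+U_1}$. These groups of tokens are independent when $j$ runs over one residue class modulo $\chi=2U_1+\tau+1$. Lemmas A.3(c) and A.5 with $\delta=1/x$ bound the risk by $\mathcal E^*(x/\log x)(\log x)^{O(1)}$. Finally, $\mathcal E^*(x/t)\le t\,\mathcal E^*(x)$ for $t\ge1$, directly from the definition. ∎
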